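# Certified Reduced Basis Model Predictive Control for Parametrized Parabolic Equations with a State-Independent Basis of Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced basis model predictive control (RB-MPC) computes the feedback for a discretized partial differential equation from a Galerkin surrogate. Dietze and Grepl certify this feedback through error bounds for two optimal value functions. In stabilization problems their test fails at some states for every proper reduced space, and under control constraints it may fail even for an exact surrogate.

We consider linear, time-invariant, weakly coercive parabolic equations with finitely many inputs, convex control constraints and $P$ affine parameters, discretized by the backward Euler method with step $\tau$. For the same controller we derive a two-sided *a posteriori* test that does not require the state to be close to the reduced space. For stabilization problems, under stabilizability and detectability assumptions, we prove that a horizon of order $\log\frac1{\epsilon\tau}$ and one offline space of dimension $O(\log\frac1\tau\,\log^{P+1}\frac1{\epsilon\tau})$ suffice. The test is then passed at every step, the state decays exponentially, and the excess cost is at most $\epsilon\|y_0\|^2$. This holds for all parameters and all initial states in a prescribed bounded sublevel set of the optimal cost. For coercive equations the assumptions are automatic and all initial states are covered. An example shows that, for small $\tau$ and a range of tolerances $\epsilon\le\tau^{q_0}$, no static feedback based on parameter-independent linear measurements can improve the order of the dimension.

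## Introduction

Model predictive control (MPC) replaces an infinite horizon control problem by a sequence of finite horizon problems, each started from the current state and used for one time step. If the plant is a discretized partial differential equation, it is natural to solve these problems with a reduced order model (ROM). Two questions arise. Can one verify, at reduced cost, that the resulting feedback stabilizes the full-order plant? And how large must the ROM be for the verification to succeed?

Without model reduction, the stability of MPC without terminal constraints is well understood. The main tool is relaxed dynamic programming [13, 14]. Semidefinite running costs are treated by detectability arguments [3, 12], and constraints by working on sublevel sets of the value function [7].

For ROM-based MPC, a horizon analysis for proper orthogonal decomposition is given in [1]. In [15, 16, 18], bounds for the reduction error enter the design of the controller. Stability and suboptimality under a small plant-model mismatch are studied in [17]. A Galerkin model, however, has a large one-step error at states far from the reduced space.

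Our starting point is the work of Dietze and Grepl [11]. They bound the two value functions in the relaxed dynamic programming inequality and obtain a sufficient test for it. They point out two gaps: no basis size is known that guarantees success, and with control constraints the test can fail even for a perfect ROM.

The closest later work is by Azmi, Kartmann and Volkwein [2]. They extend the value function bounds to continuous-time, time-varying equations with nonsmooth convex control costs, including constraints. They prove exponential stability and suboptimality, and show that a finite-dimensional ROM satisfying the inequality can always be constructed. Their ROM is adapted online, along the current trajectory and for a fixed parameter.

Both approaches approximate the value function itself and therefore need a basis that resolves the current state. We are not aware of an earlier dimension bound for a single space that makes such a certificate succeed uniformly in the state.

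### Main Idea and Contributions

Let $J_K^*$ be the value function for horizon $K$, let $l$ be the running cost, and let $y_w^1$ be the successor of $y_0$ under the control value $w$. Relaxed dynamic programming requires an upper bound for the *defect*
$$\mathcal R=l(y_0,w)+J_K^*(y_w^1)-J_K^*(y_0).$$
We estimate $\mathcal R$ directly. It is the difference of two optimal values with the *same* initial state and horizons $K+1$ and $K$. The ROM may be wrong about both values by an amount of order $\|y_0\|^2$. For a suitable basis, however, this error hardly depends on the control or on a long horizon, so it cancels. The remainder is governed by a time-harmonic state and adjoint problem in which $y_0$ does not appear.

We obtain three results for the controller of [11].

1. **A two-sided certificate** (Theorem 3.1). It covers tracking, control constraints and weakly coercive equations. It is exact if the ROM is exact, and it requires no full-order time step.
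2. **A sufficient dimension** (Theorem 3.4 and Corollary 3.5). For stabilization under Assumption 3.2, a horizon $O(\log\frac1{\epsilon\tau})$ and a greedy space of dimension $O(\log\frac1\tau\log^{P+1}\frac1{\epsilon\tau})$ give a certified, exponentially stable, $\epsilon$-optimal closed loop. The space is never updated. It serves all parameters and all initial states in a bounded sublevel set, or all initial states in the coercive case.
3. **A matching lower bound** (Theorem 4.1). For a coercive example with one bounded input, small $\tau$ and $\exp(-\tau^{-1/(8P+8)})\le\epsilon\le\tau^{q_0}$, every $\epsilon$-optimal static feedback needs this order of parameter-independent linear measurements.

Section 1 states the problem. Section 2 develops the error bounds and the basis construction. Section 3 treats stability, and Section 4 the lower bound. The longer auxiliary proofs are in the appendix.

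## 1. General Problem Statement

### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $H_0^1(\Omega)\subset Y_e\subset H^1(\Omega)$ be a Hilbert space whose norm $\|\cdot\|_Y$ is equivalent to the $H^1$-norm and scaled so that $\|v\|\le\|v\|_Y$. The truth space $Y\subset Y_e$ has finite dimension $\mathcal N$.

For $\mu$ in a compact set $\mathcal D\subset\mathbb R^P$ we assume
$$a(w,v;\mu)=a^0(w,v)+\sum_{q=1}^P\mu_qa^q(w,v),\qquad a(v,v;\mu)\ge2\alpha\|v\|_Y^2-\delta\|v\|^2. \tag{1}$$
Here the $a^q$ are bounded, not necessarily symmetric, bilinear forms on $Y_e$, and $\alpha>0$, $\delta\ge0$. Every affine expansion takes this form if its nonconstant coefficients are used as parameters. The case $\delta=0$ is called *coercive*. The time step satisfies
$$0<\tau\le\min\{1/2,\,1/(2\nu)\},\qquad \nu:=\alpha+2\delta. \tag{2}$$

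Let $b_1,\dots,b_m\in Y_e'$ be the input functionals. Let $D\subset\Omega$ be a measurable observation domain with $L^2(D)$-product $(\cdot,\cdot)_D$ and seminorm $|\cdot|_D$. Define $A,M_D:Y\to Y$ and $B:\mathbb R^m\to Y$ by
$$(Aw,v)=a(w,v;\mu),\quad (M_Dw,v)=(w,v)_D,\quad (Bu,v)=\sum_iu_ib_i(v)\qquad\forall v\in Y.$$
Adjoints refer to $(\cdot,\cdot)$. For $f\in Y$ we set $\|f\|_{Y'}=\sup_{v\in Y\setminus\{0\}}(f,v)/\|v\|_Y\le\|f\|$.

For sequences we write $\partial v^k=(v^k-v^{k-1})/\tau$ and
$$\|u\|_\tau^2=\tau\sum_{k\ge1}|u^k|^2,\qquad \|f\|_*^2=\frac\tau\alpha\sum_{k\ge1}\|f^k\|_{Y'}^2,\qquad |||v|||_n^2=\max\Big\{\sup_{0\le k\le n}\|v^k\|^2,\ \alpha\tau\sum_{k=1}^n\|v^k\|_Y^2\Big\}.$$

### 1.2. Finite Time Horizon Control Problem

The plant is
$$\partial y^k+Ay^k=Bu^k\quad(k\ge1),\qquad y^0=y_0\in Y, \tag{3}$$
with $u^k$ in nonempty closed convex sets $U_{ad}^k\subset\mathbb R^m$. The desired controls $u_d^k$ are arbitrary. The desired states $y_d^k$ lie in the span of fixed functions $y_d^{(1)},\dots,y_d^{(Q)}\in Y$, taken orthonormal for $(\cdot,\cdot)_D$.

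Given $\sigma_1,\sigma_2\ge0$ and $\lambda>0$, let
$$l^k(y,w)=\frac{\sigma_1\tau}2|y-y_d^k|_D^2+\frac{\lambda\tau}2|w-u_d^{k+1}|^2,$$
$$J_n(y_0,u)=\sum_{k=0}^{n-1}l^k(y^k,u^{k+1})+\frac{\sigma_1\tau+\sigma_2}2|y^n-y_d^n|_D^2. \tag{4}$$
This is the cost of [11] plus the state term at $k=0$. That term does not affect the minimizers, and it makes $J_n$ consistent with $J_\infty=\sum_{k\ge0}l^k$. We write $J_n^*(y_0)$, $n\le\infty$, for the infimum over admissible controls, and $J_\infty^\kappa(y_0)$ for the closed-loop cost of a feedback $\kappa$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Omega,Y_e,\mathcal D,a^q,b_i,\alpha,\delta,\sigma_1,\sigma_2,\lambda$ and $Q$. They do not depend on $Y$, the reduced space, $\tau$, the horizon, $\mu$ or the state.

### 1.3. Model Predictive Control

Fix a horizon $K\ge1$ and put $T=K\tau$. For $w\in U_{ad}^1$ let $y_w^1$ be the successor of $y_0$ under (3). Let $J_K^{*,+}$ be the value function with all data shifted by one step. The relaxed dynamic programming inequality with suboptimality degree $\omega$ is
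$$J_K^*(y_0)\ge J_K^{*,+}(y_w^1)+\omega\,l^0(y_0,w). \tag{5}$$
If it holds with a fixed $\omega>0$ along a closed loop, summation gives $\omega J_\infty^\kappa\le J_K^*$.

Set
$$\mathbb U_K=\prod_{k=1}^KU_{ad}^k,\qquad \mathbb U_{K+1}=\{w\}\times\prod_{k=2}^{K+1}U_{ad}^k.$$
By (4), the defect is
$$\mathcal R:=l^0(y_0,w)+J_K^{*,+}(y_w^1)-J_K^*(y_0)=\min_{\mathbb U_{K+1}}J_{K+1}(y_0,\cdot)-\min_{\mathbb U_K}J_K(y_0,\cdot). \tag{6}$$
Inequality (5) is equivalent to $\mathcal R\le(1-\omega)\,l^0(y_0,w)$.

## 2. Reduced Basis Method

### 2.1. Approximation

Let $Y_N\subset Y$ have dimension $N$, and let $\Pi$ be the $L^2$-orthogonal projection onto $Y_N$. The reduced state $y_N^k\in Y_N$ solves
$$\Pi(\partial y_N^k+Ay_N^k-Bu^k)=0,\qquad y_N^0=\Pi y_0.$$
Let $J_{N,n}$ be (4) with $y^k$ replaced by $y_N^k$ for $k\ge1$. For $n\in\{K,K+1\}$ let $u_{N,n}$ be its minimizer over $\mathbb U_n$. The RB-MPC feedback of [11] and the reduced defect are
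$$\kappa_N(y_0)=u_{N,K}^1,\qquad \mathcal R_N=J_{N,K+1}(y_0,u_{N,K+1})-J_{N,K}(y_0,u_{N,K}).$$

For the analysis and the basis construction we make $A$ coercive by a finite-rank shift, in the spirit of spectral stabilization [20]. Let $(\phi_j,\Lambda_j)$ be the $L^2$-orthonormal eigenpairs of $(\phi,v)_Y=\Lambda(\phi,v)$ on $Y$. Let $F$ have the columns $\sqrt{\delta+\nu}\,\phi_j$ for those $j$ with $\alpha\Lambda_j<\delta+\nu$.

By the min-max principle and the compact embedding $Y_e\subset L^2(\Omega)$, there are at most $C$ columns. There are none if $\delta=0$. Since $\alpha\|v\|_Y^2+|F^*v|^2\ge(\delta+\nu)\|v\|^2$, the operator $\tilde A=A+FF^*$ satisfies
$$(\tilde Av,v)\ge\alpha\|v\|_Y^2+\nu\|v\|^2. \tag{7}$$
Put $\varrho=(1+2\nu\tau)^{-1}$ and $G=(1-2\delta\tau)^{-(K+1)/2}$. The following standard energy estimates are proved in Appendix A.1.

**Lemma 2.1.** *(a) If $(\partial v^k+\tilde Av^k-f^k,v^k)=0$ for all $k\ge1$, then for $0\le n\le j$,*
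$$\|v^j\|^2+\alpha\tau\sum_{k=n+1}^j\|v^k\|_Y^2\le\varrho^n\|v^0\|^2+\frac\tau\alpha\sum_{k\ge1}\varrho^{(n+1-k)_+}\|f^k\|_{Y'}^2.$$
*(b) If $(\partial v^k+Av^k-f^k,v^k)=0$ for $1\le k\le n\le K+1$, then $|||v|||_n\le G(\|v^0\|+\|f\|_*)$.*

### 2.2. A Posteriori Error Estimation

#### 2.2.1. Residuals

Let $\mathbf B=(B,F)$, $\mathbf C=(F,M_Dy_d^{(1)},\dots,M_Dy_d^{(Q)})$ and $s(\varphi)=(1-e^{-i\varphi})/\tau$. In the complexification of $Y$ consider, column by column, the time-harmonic problems
$$(s(\varphi)+\tilde A)Z=\mathbf B,\qquad (s(-\varphi)+\tilde A^*)W=(M_DZ,\mathbf C),\qquad \varphi\in[-\pi,\pi]. \tag{8}$$
They are coercive by (7), because $\operatorname{Re}s(\varphi)\ge0$. Let $Z_N,W_N$ be their Galerkin solutions in the complexification of $Y_N$, with $Z_N$ in place of $Z$ in the second equation.

**Definition 2.2.** The residuals of (8) are
$$R_Z=\mathbf B-(s(\varphi)+\tilde A)Z_N,\qquad R_W=(M_DZ_N,\mathbf C)-(s(-\varphi)+\tilde A^*)W_N.$$
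With operator norms from Euclidean space to $Y'$, we set
$$\eta_N(\varphi,\mu)=\alpha^{-1/2}\max\{\|R_Z\|,\|R_W\|\},\qquad \eta=\eta_N(\mu)=\max_\varphi\eta_N(\varphi,\mu).$$

The number $\eta$ does not depend on the state. To isolate the influence of $y_0$ we split trajectories into a free and a forced response, as is done for model reduction in [4]. Let $x^k\in Y$ and $x_N^k\in Y_N$ solve
$$\partial x^k+\tilde Ax^k=0,\quad x^0=y_0,\qquad\qquad \Pi(\partial x_N^k+\tilde Ax_N^k)=0,\quad x_N^0=\Pi y_0.$$
Put $e=x-x_N$ and $r_x=-\partial x_N-\tilde Ax_N$, and define
$$\theta_n=\min\Big\{2\varrho^{n/2}\|y_0\|,\ \Big(\varrho^n\|y_0-\Pi y_0\|^2+\frac\tau\alpha\sum_{k\ge1}\varrho^{(n+1-k)_+}\|r_x^k\|_{Y'}^2\Big)^{1/2}\Big\}.$$
Lemma 2.1(a), applied to $x$ and $x_N$ separately or directly to $e$, yields
$$\sup_{k\ge n}\|e^k\|\le\theta_n,\qquad \alpha\tau\sum_{k>n}\|e^k\|_Y^2\le\theta_n^2. \tag{9}$$

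The error $e$ need not be small. A duality argument of the usual kind [5] shows that it is nevertheless almost orthogonal to every forced response.

**Lemma 2.3.** *Let $(v^k)_{k\ge1}$ and $(\tilde v^k)_{k\ge1}$ be finitely supported real vector sequences. Let $z_N^k\in Y_N$ solve $\Pi(\partial z_N^k+\tilde Az_N^k-\mathbf Bv^k)=0$ with $z_N^0=0$. Then*
$$\|\mathbf Bv-\partial z_N-\tilde Az_N\|_*\le\eta\|v\|_\tau, \tag{10}$$
$$\Big|\tau\sum_{k\ge1}(e^k,M_Dz_N^k+\mathbf C\tilde v^k)\Big|\le\eta\,\theta_0\,(\|v\|_\tau+\|\tilde v\|_\tau). \tag{11}$$
*In particular, $\|F^*e\|_\tau\le\eta\theta_0$.*

*Proof.* Extend $v,\tilde v,z_N$ by zero to $k\le0$, and write $\mathcal Fv(\varphi)=\sum_kv^ke^{-ik\varphi}$. All sequences involved are square summable by Lemma 2.1. We have $\mathcal Fz_N=Z_N\mathcal Fv$, so the residual in (10) has transform $R_Z\mathcal Fv$. Parseval's identity gives (10).

Define $p^k\in Y_N$ by $\mathcal Fp=W_N\mathcal F(v,\tilde v)$. This sequence is real because $W_N(-\varphi)=\overline{W_N(\varphi)}$. Put $\bar\partial p^k=(p^k-p^{k+1})/\tau$ and
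$$r_p=M_Dz_N+\mathbf C\tilde v-\bar\partial p-\tilde A^*p.$$
Then $\mathcal Fr_p=R_W\mathcal F(v,\tilde v)$, and hence $\|r_p\|_*\le\eta(\|v\|_\tau+\|\tilde v\|_\tau)$.

Both $\partial e^k+\tilde Ae^k$ and $e^0$ are orthogonal to $Y_N$. Summation by parts therefore gives
$$\tau\sum_{k\ge1}(e^k,\bar\partial p^k+\tilde A^*p^k)=\tau\sum_{k\ge1}(\partial e^k+\tilde Ae^k,p^k)+(e^0,p^1)=0.$$
The left side of (11) thus equals $|\tau\sum_{k\ge1}(e^k,r_p^k)|$, which is at most $\theta_0\|r_p\|_*$ by (9). The last claim follows by taking $v=0$ and maximizing over $\tilde v$. ∎

#### 2.2.2. Cost Functional Error Bound

Set $\beta=\alpha^{-1/2}\|\mathbf B\|$, again with the operator norm into $Y'$, and $\sigma=\sigma_1/\alpha+\sigma_2$. Let
$$R_d^2=\max\Big\{\max_{1\le k\le K+1}|y_d^k|_D^2,\ \alpha\tau\sum_{k=1}^{K+1}|y_d^k|_D^2\Big\}.$$
For $t\ge0$ define $d(t)=G\eta\,(t+\beta\theta_0)$ and
$$E(t)=\sigma_1\eta\theta_0\big(t+R_d/\sqrt\alpha\big)+\sigma\big(\theta_K+d(t)\big)\big(\|y_0\|+R_d+\beta t+d(t)\big). \tag{12}$$
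For a control $u$ of length $n$ with reduced state $y_N$, let $v(u)^k=(u^k,F^*y_N^k)$ for $1\le k\le n$, and $v(u)^k=0$ otherwise. With $t_n=\|v(u_{N,n})\|_\tau$ we define
$$\Delta_n=\sup_{h\ge0}\Big\{E\big(t_n+(1+G\beta^2)h\big)-\frac\lambda2h^2\Big\}\in[0,\infty]. \tag{13}$$
This is the supremum of a scalar quadratic polynomial.

**Proposition 2.4.** *There are numbers $\Psi_K,\Psi_{K+1}$, independent of the control, with*
$$|\Psi_{K+1}-\Psi_K|\le2\sigma\theta_K\|y_0\| \tag{14}$$
*such that, for $n\in\{K,K+1\}$ and all $u\in(\mathbb R^m)^n$,*
$$|J_n(y_0,u)-J_{N,n}(y_0,u)-\Psi_n|\le E(\|v(u)\|_\tau). \tag{15}$$
*Moreover,*
$$\Big|\min_{\mathbb U_n}J_n-\min_{\mathbb U_n}J_{N,n}-\Psi_n\Big|\le\Delta_n,\qquad J_n(y_0,u_{N,n})\le\min_{\mathbb U_n}J_n+2\Delta_n. \tag{16}$$

*Proof.* Let
$$\langle f,g\rangle_n=\sigma_1\tau\sum_{k=1}^n(f^k,g^k)_D+\sigma_2(f^n,g^n)_D,$$
with seminorm $|\cdot|_n$. Then $|f|_n\le\sqrt\sigma\,|||f|||_n$ and $|y_d|_n\le\sqrt\sigma R_d$.

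Define $\Psi_n=\frac12(|x|_n^2-|x_N|_n^2)$. We have
$$\Psi_{K+1}-\Psi_K=\frac{\sigma_1\tau+\sigma_2}2(e^{K+1},x^{K+1}+x_N^{K+1})_D-\frac{\sigma_2}2(e^K,x^K+x_N^K)_D.$$
Now (14) follows from (9), the bounds $\|x^k\|,\|x_N^k\|\le\|y_0\|$, and $\tau\le1/\alpha$.

Let $v=v(u)$ and $t=\|v\|_\tau$, and let $z_N$ be as in Lemma 2.3. Then $y_N^k=x_N^k+z_N^k$ for $k\le n$, and $|||z_N|||_\infty\le\beta t$. The difference $e_z=y-x-z_N$ satisfies $e_z^0=0$ and
$$\partial e_z^k+Ae_z^k=(\mathbf Bv^k-\partial z_N^k-\tilde Az_N^k)+FF^*e^k,\qquad 1\le k\le n.$$
Lemmas 2.1(b) and 2.3 give $|||e_z|||_n\le d(t)$.

Expanding the squares, we obtain
$$J_n-J_{N,n}-\Psi_n=\langle e,z_N-y_d\rangle_n+\langle e_z,x+z_N-y_d\rangle_n+\tfrac12|e_z|_n^2.$$
The last two terms are together at most $\sigma d(t)(\|y_0\|+\beta t+R_d+d(t))$ in modulus.

For the first term, choose $\tilde v$ with $\mathbf C\tilde v^k=-M_Dy_d^k$ for $k\le n$, with $\tilde v^k=0$ for $k>n$, and with $\|\tilde v\|_\tau\le R_d/\sqrt\alpha$. Then
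$$\langle e,z_N-y_d\rangle_n=\sigma_1\tau\sum_{k\ge1}(e^k,M_Dz_N^k+\mathbf C\tilde v^k)-\sigma_1\tau\sum_{k>n}(e^k,z_N^k)_D+\sigma_2(e^n,z_N^n-y_d^n)_D.$$
By (11) and (9), its modulus is at most $\sigma_1\eta\theta_0(t+R_d/\sqrt\alpha)+\sigma\theta_K(\beta t+R_d)$. This proves (15).

Finally, let $u\in\mathbb U_n$ and $h=\|u-u_{N,n}\|_\tau$. For sequences of length $n$ we have $\|F^*f\|_\tau\le\beta|||f|||_n$. Lemma 2.1(b) therefore gives $\|v(u)\|_\tau\le t_n+(1+G\beta^2)h$. Strong convexity gives $J_{N,n}(y_0,u)\ge\min J_{N,n}+\frac\lambda2h^2$. Since $E$ is nondecreasing, (15) implies
$$\min J_{N,n}+\Psi_n-\Delta_n\le\min J_n\le J_n(y_0,u_{N,n})\le\min J_{N,n}+\Psi_n+\Delta_n,$$
which is (16). ∎

#### 2.2.3. Computational Procedure

The numbers $\Psi_n$ are never evaluated. By (1), all residuals are linear combinations of $O(N)$ parameter-independent vectors, whose $Y'$-Gram matrix is computed offline.

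Once per parameter one computes $\eta_N(\mu)$ and the matrices needed for $\theta_0$ and $\theta_K$. The former is the $L^\infty$-norm of rational matrix functions of order $O(N)$, for which standard algorithms exist [8]. The series in $\theta_n$ is a quadratic form in $\Pi y_0$, and its tail is obtained from an $N\times N$ discrete Lyapunov equation.

In each MPC step one solves two reduced control problems and evaluates (13). The only operations depending on $\mathcal N$ are the evaluation of $\Pi y_0$, $\|y_0\|$ and $l^0(y_0,w)$.

### 2.3. Greedy Algorithm

We train the basis on (8), with the frequency as an additional parameter. Frequency-domain greedy sampling is used for transfer functions in [6].

**Algorithm 1.** Given $\eta_{tol}\in(0,1]$, start from $Y_0=\{0\}$. While $\max_\mu\eta_N(\mu)>\eta_{tol}$:

1. Choose $(\varphi,\mu)\in[-\pi,\pi]\times\mathcal D$ at which $\eta_N(\varphi,\mu)$ is at least half of its maximum.
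2. Solve (8) at this point.
3. Among the real and imaginary parts of the columns of $Z$ and $W$, add to $Y_N$ one with the largest $Y$-distance from $Y_N$.

The algorithm uses no initial state, horizon, cost weight or constraint.

**Proposition 2.5.** *Algorithm 1 stops with $N\le C\log\frac1\tau\,\log^{P+1}\frac1{\tau\eta_{tol}}$.*

The proof in Appendix A.2 combines two known tools: holomorphic parameter dependence [9] and the weak greedy theorem [10].

## 3. Stability of the RB-MPC Controller

### 3.1. A Two-Sided Certificate

We write
$$\zeta=e^{6\delta T}\eta_N(\mu)+e^{-\alpha T/4},\qquad S_n=\|y_0\|+R_d+\|u_{N,n}\|_\tau.$$

**Theorem 3.1.** *Let $Y_N\subset Y$, $K\ge1$, $\mu\in\mathcal D$, $y_0\in Y$ and $w\in U_{ad}^1$ be arbitrary. Put $\Delta=\Delta_K+\Delta_{K+1}+2\sigma\theta_K\|y_0\|$.*

*(a) We have $|\mathcal R-\mathcal R_N|\le\Delta$. If $l^0(y_0,w)>0$ and $\Delta<\infty$, then (5) holds for*
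$$\omega\le\omega_{N,K}:=1-\frac{\mathcal R_N+\Delta}{l^0(y_0,w)},$$
*and it fails for $\omega>\omega_{N,K}+2\Delta/l^0(y_0,w)$.*

*(b) If $Y_N=Y$, then $\Delta=0$.*

*(c) If $\zeta\le c$, then $\Delta_n\le C\zeta S_n^2$ for $n\in\{K,K+1\}$, and $\Delta\le C\zeta(S_K^2+S_{K+1}^2)$.*

*Proof.* Part (a) follows from (6), (14) and (16). If $Y_N=Y$, then $\eta=\theta_n=0$ and $E\equiv0$, which gives (b).

For (c), condition (2) implies $2\delta\tau\le\frac12$ and $(1-2\delta\tau)(1+2\nu\tau)\ge1+\alpha\tau$. Hence
$$G\le\sqrt2\,e^{2\delta T},\qquad G\varrho^{K/2}\le\sqrt2\,e^{-\alpha T/4}.$$
Lemma 2.1(b) gives $t_n\le CGS_n$. For $t=t_n+(1+G\beta^2)h$ and $\zeta\le1$ we obtain
$$t\le CG(S_n+h),\qquad d(t)\le CG^2\eta\,(S_n+h)\le CG(S_n+h).$$
Using $\theta_0\le2\|y_0\|$ and $\theta_K\le2\varrho^{K/2}\|y_0\|$ in (12), we find
$$E(t)\le C(G^3\eta+G\varrho^{K/2})(S_n+h)^2\le C\zeta(S_n^2+h^2).$$
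If $C\zeta\le\lambda/2$, then (13) gives $\Delta_n\le C\zeta S_n^2$. Finally, $\theta_K\|y_0\|\le C\zeta\|y_0\|^2$. ∎

The bound in (c) does not involve the projection error $\|y_0-\Pi y_0\|$.

### 3.2. The Closed Loop

We now turn to stabilization and write $l=l^k$.

**Assumption 3.2.** We have $y_d^k=0$, $u_d^k=0$ and $U_{ad}^k=U_{ad}\ni0$. There are $\Gamma\ge1$ and $R_0\in(0,\infty]$ such that, for all $\mu\in\mathcal D$:

- **(S)** $J_\infty^*(y)\le\Gamma\|y\|^2$ whenever $\|y\|\le R_0$.
- **(D)** Every admissible trajectory of (3) satisfies, for all $n\ge0$,
$$\|y^n\|^2+\tau\sum_{k=0}^n\|y^k\|^2\le\Gamma\Big(\|y^0\|^2+\sum_{k=0}^{n-1}l(y^k,u^{k+1})\Big).$$

These are stabilizability and detectability conditions of a customary type, cf. [3, 12]. They concern only the full-order system.

In the coercive case both follow from Lemma 2.1(a), using $u=0$ for (S), with $R_0=\infty$ and $\Gamma\le C$. If $D=\Omega$ and $\sigma_1>0$, then (D) holds for every $\delta$, because (A.1) gives $\|y^k\|^2\le\|y^{k-1}\|^2+C\,l(y^{k-1},u^k)$.

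The next lemma is a Datko-type argument and is proved in Appendix A.3.

**Lemma 3.3.** *Assume (D). Let $\xi\ge0$, and let an admissible trajectory satisfy*
$$\sum_{k=j}^{n-1}l(y^k,u^{k+1})\le\Gamma_1\|y^j\|^2+\xi\qquad\text{for all }0\le j\le n.$$
*Then $\|y^n\|^2\le C(e^{-cn\tau}\|y^0\|^2+\xi)$, where $C,c$ depend only on $\Gamma$ and $\Gamma_1$.*

For $L>0$ let $X_L(\mu)=\{y\in Y:\|y\|^2+J_\infty^*(y)\le L\}$. If $R_0=\infty$, we put $X_L(\mu)=Y$ instead. For the rest of this section, constants may also depend on $\Gamma$, $R_0$ and $L$.

**Theorem 3.4.** *Let Assumption 3.2 hold. There are $C,c>0$ with the following property. Let $\epsilon\in(0,1]$, $\mu\in\mathcal D$ and*
$$T\ge C\log\frac1{\epsilon\tau},\qquad \eta_N(\mu)\le c\,\epsilon\tau\,e^{-6\delta T}. \tag{17}$$
*Then, for every $y_0\in X_L(\mu)$, the solution of (3) with $u^{k+1}=\kappa_N(y^k)$ has the following properties.*

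*(i) At every state $y^k$, with $w=\kappa_N(y^k)$, the certificate satisfies*
$$\mathcal R_N+\Delta\le\epsilon\tau\|y^k\|^2. \tag{18}$$
*If $D=\Omega$, $\sigma_1>0$ and $y^k\neq0$, this gives $\omega_{N,K}\ge1-2\epsilon/\sigma_1$.*

*(ii) $\|y^k\|\le Ce^{-ck\tau}\|y_0\|$ for all $k\ge0$.*

*(iii) $J_\infty^{\kappa_N}(y_0)\le J_\infty^*(y_0)+\epsilon\|y_0\|^2$.*

*Proof.* We treat $R_0<\infty$. If $R_0=\infty$, the same argument applies with all restrictions on levels and on $\xi$ dropped.

*Step 1: nearly optimal trajectories decay.* Truncating nearly optimal infinite horizon controls and using (S) and (D), we get $J_n^*(y)\le C\|y\|^2$ for $\|y\|\le R_0$ and all $0\le n\le\infty$. As in [7], it follows that for any level $L'$,
$$J_n^*(y)\le L'\quad\Longrightarrow\quad J_n^*(y)\le\max\{C,L'/R_0^2\}\,\|y\|^2. \tag{19}$$

Let $J_n^*(y^0)\le L'$, and let $u$ be admissible with $J_n(y^0,u)\le J_n^*(y^0)+\xi$, where $\xi\le1$. By the optimality principle, the cost of its tail from time $j$ is at most $J_{n-j}^*(y^j)+\xi$. Also $J_{n-j}^*(y^j)\le L'+1$. Hence (19) and Lemma 3.3 give, with constants depending on $L'$,
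$$\|y^i\|^2\le C(e^{-ci\tau}\|y^0\|^2+\xi)\qquad\text{for all finite }i\le n. \tag{20}$$

Taking $n=\infty$, $i=K$ and $\xi\to0$, we obtain
$$J_K^*(y_0)\le J_\infty^*(y_0)+Ce^{-cT}\|y_0\|^2\le J_\infty^*(y_0)+\tfrac\epsilon2\|y_0\|^2\le L\qquad(y_0\in X_L(\mu)), \tag{21}$$
provided the constant $C$ in (17) is large enough.

*Step 2: the certificate is small.* Put $L_1=4\Gamma L$. Consider any state $y$ with
$$\|y\|^2\le L_1,\qquad J_K^*(y)\le L_1, \tag{22}$$
and let $w=\kappa_N(y)$. By (19), $J_K^*(y)\le C_1\|y\|^2$ for a constant $C_1$. Condition (17) makes $\zeta$ as small as we need. By (16) and Theorem 3.1(c),
$$\tfrac\lambda2\|u_{N,K}\|_\tau^2\le J_K^*(y)+2\Delta_K\le C_1\|y\|^2+C\zeta(\|y\|+\|u_{N,K}\|_\tau)^2.$$
Therefore $S_K\le C\|y\|$, and $\xi:=2\Delta_K\le C\zeta\|y\|^2\le1$.

Let $\bar y$ be the full-order trajectory from $y$ with control $(u_{N,K},0)\in\mathbb U_{K+1}$. By (16) and (20), we have $\|\bar y^K\|^2\le C(e^{-cT}+\zeta)\|y\|^2$. By (A.1), $\|\bar y^{K+1}\|^2\le2\|\bar y^K\|^2$. Using this control in (6) gives
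$$\mathcal R\le\xi+C\|\bar y^K\|^2\le C(e^{-cT}+\zeta)\|y\|^2.$$
Next, (16) gives $\frac\lambda2\|u_{N,K+1}\|_\tau^2\le J_K^*(y)+\mathcal R+2\Delta_{K+1}$. The same absorption as before yields $S_{K+1}\le C\|y\|$. Theorem 3.1 now shows
$$\mathcal R\le\mathcal R_N+\Delta\le\mathcal R+2\Delta\le C(e^{-cT}+\zeta)\|y\|^2\le\epsilon'\tau\|y\|^2,\qquad \epsilon':=\frac{\epsilon}{4\Gamma(1+C_1)}. \tag{23}$$
The last inequality holds for a suitable choice of the constants in (17).

*Step 3: induction along the closed loop.* By (21), $y^0=y_0$ satisfies (22). Suppose that $y^0,\dots,y^{n-1}$ do. Write $\Sigma_j=\sum_{k=j}^{n-1}l(y^k,\kappa_N(y^k))$. Summing (23) and using (D), we get for $j\le n$
$$J_K^*(y^n)+\Sigma_j\le J_K^*(y^j)+\epsilon'\Gamma(\|y^j\|^2+\Sigma_j). \tag{24}$$
Since $\epsilon'\Gamma\le\frac12$, this implies
$$2J_K^*(y^n)+\Sigma_j\le2J_K^*(y^j)+\|y^j\|^2. \tag{25}$$
For $j=0$ the right side is at most $3L$. Hence $J_K^*(y^n)\le L_1$, and (D) gives $\|y^n\|^2\le L_1$. Thus (22) and (23) hold at all times, which proves (i).

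By (25), $\Sigma_j\le(2C_1+1)\|y^j\|^2$. Lemma 3.3 with $\xi=0$ gives (ii). Inserting the same bound into (24) for $j=0$ gives $\Sigma_0\le J_K^*(y_0)+\frac\epsilon2\|y_0\|^2$. Letting $n\to\infty$ and using (21) proves (iii). ∎

### 3.3. RB-MPC Algorithm

**Algorithm 2.** Offline, run Algorithm 1. Online, fix $\mu$ and $K$ and compute $\eta_N(\mu)$. At each time step compute $w=\kappa_N(y^k)$, evaluate the test (18), and apply $w$.

**Corollary 3.5.** *Let Assumption 3.2 hold and let $\epsilon\in(0,1]$. Let $K$ be the smallest horizon permitted by (17), and run Algorithm 1 with the tolerance in (17). Then*
$$N\le C\log\frac1\tau\,\log^{P+1}\frac1{\epsilon\tau}, \tag{26}$$
*and the conclusions of Theorem 3.4 hold for all $\mu\in\mathcal D$ and all $y_0\in X_L(\mu)$. The constant depends on the discretization only through $\Gamma$ and $R_0$. In the coercive case it is independent of the discretization, and the same space serves all $y_0\in Y$ and all longer horizons.*

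*Proof.* For this horizon, $\log(1/\eta_{tol})\le C\log\frac1{\epsilon\tau}$. Apply Proposition 2.5. If $\delta=0$, the tolerance does not depend on $T$, and Assumption 3.2 holds with $\Gamma\le C$ and $R_0=\infty$. ∎

**Remark 3.6.** The test of [11] admits no such result. In a stabilization problem, let $0\ne y_0\perp Y_N$. The reduced optimal cost at $\Pi y_0=0$ vanishes, so the numerator of the suboptimality estimate in [11] is nonpositive for every horizon. That test can therefore succeed on a whole neighborhood of the origin only if $N=\mathcal N$.

**Remark 3.7.** The validity of the test does not depend on the constants in (17). If (D) holds and (18) is observed at every step with $\epsilon\le1/(2\Gamma)$, then (25) follows as above. The closed-loop cost is then finite, and $y^k\to0$ by (D).

## 4. Optimality of the Dimension

We show that (26) cannot be improved in general, whatever reduction technique is used.

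Let $\Omega=D=(0,\pi)$, $Y_e=H_0^1(\Omega)$ and $\|v\|_Y=\|v'\|$. Write $v_j=(v,\sqrt{2/\pi}\sin jx)$, and let $Y$ be spanned by the first $\mathcal N\ge\sqrt{2/\tau}$ sine modes. We consider the stabilization problem with
$$m=1,\qquad b_1(v)=\sum_j\frac{v_j}j=\int_0^\pi\frac{\pi-x}{\sqrt{2\pi}}\,v\,dx,\qquad U_{ad}=[0,1],\qquad\sigma_1=1,\qquad\lambda=2500.$$
For $\mu\in\mathcal D=[0,1/P]^P$, a single point if $P=0$, let $a(w,v;\mu)=\sum_ja_j(\mu)w_jv_j$ with
$$a_j(\mu)=j^2+4^r\mu\cdot\xi_j\qquad(2^r\le j<2^{r+1}).$$
Within each dyadic block, $\xi_j$ runs periodically through the $p_r^P$ points of the grid $\{0,\frac1{p_r},\dots,1-\frac1{p_r}\}^P$, where $p_r=2^{\lfloor r/(2P+2)\rfloor}$.

We have $j^2\le a_j\le2j^2$, so (1) holds with $\delta=0$. Moreover, $a_1=1$ and $a_2=4$. For $P=0$ the system is the heat equation.

**Theorem 4.1.** *For every $P\ge0$ there are $q_0,c,\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and*
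$$\exp(-\tau^{-1/(8P+8)})\le\epsilon\le\tau^{q_0}.$$
*Let $\mathcal L:Y\to\mathbb R^N$ be linear, and let $\kappa(y;\mu)=f(\mathcal Ly,\mu)$ for an arbitrary map $f$ with values in $U_{ad}$. Suppose that*
$$J_\infty^\kappa(y)\le J_\infty^*(y)+\epsilon\|y\|^2\qquad\text{for all }\mu\in\mathcal D,\ \|y\|\le1.$$
*Then $N\ge c\log\frac1\tau\,\log^{P+1}\frac1\epsilon$.*

The proof is in Appendix A.4. Every RB-MPC feedback has the stated form, with $\mathcal Ly$ the coefficients of $\Pi y$. In this range of $\epsilon$, the lower bound matches (26) up to a constant factor.

The constraint is essential. Without it, and for $P=0$, the optimal feedback is a single linear functional of the state.

## 5. Conclusion

Estimating the defect of the dynamic programming inequality directly gives a two-sided certificate for RB-MPC that tolerates large projection errors. For stabilization under Assumption 3.2, one offline space of polylogarithmic dimension makes the certificate succeed at every step, uniformly in the parameter and on bounded sublevel sets of initial states. In the regime of Theorem 4.1 the order of this dimension is optimal.

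Several limitations remain. Success of the test is guaranteed only for horizons of order at least $\log\frac1{\epsilon\tau}$, and the closed-loop theorem does not cover general tracking. The bound $\Delta$ is of first order in $\eta$ and contains the growth factor $G$. For a basis trained on one known trajectory, the bounds of [2, 11] may therefore be sharper. We have not analyzed the cost of the search in Algorithm 1, and we report no numerical experiments.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

We use $2\tau(\partial v^k,v^k)\ge\|v^k\|^2-\|v^{k-1}\|^2$, Young's inequality, and (7) or (1). This gives
$$\varkappa\|v^k\|^2+\alpha\tau\|v^k\|_Y^2\le\|v^{k-1}\|^2+\frac\tau\alpha\|f^k\|_{Y'}^2, \tag{A.1}$$
with $\varkappa=1+2\nu\tau$ in case (a) and $\varkappa=1-2\delta\tau\ge\frac12$ in case (b). For (a), iterate (A.1) up to $k=n$ and then sum over $n<k\le j$. For (b), multiply by $\varkappa^{k-1}$ and sum. ∎

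### A.2. Proof of Proposition 2.5

Let $\mathcal M\subset Y$ be the compact set of real and imaginary parts of all columns of $Z(\varphi,\mu)$ and $W(\varphi,\mu)$. By (7), it is bounded in $Y$ by a constant $C$.

*Widths.* Fix $(\varphi_0,\mu_0)\in[-\pi,\pi]\times\mathcal D$ and let $s_0=s(\pm\varphi_0)$. Then $\operatorname{Re}s_0\ge0$ and $|s_0|\ge2|\varphi_0|/(\pi\tau)$.

The number $X=|((s_0+\tilde A)v,v)|$ satisfies $X\ge\alpha\|v\|_Y^2$ and $|s_0|\|v\|^2\le X+C\|v\|_Y^2$. Hence
$$X\ge c(\|v\|_Y^2+|s_0|\|v\|^2),$$
and the same holds with $\tilde A^*$. For small $c_1>0$ consider the complex polydisc
$$|\varphi-\varphi_0|\le c_1(\tau+|\varphi_0|),\qquad|\mu_q-\mu_{0,q}|\le c_1.$$
On it, $|s(\pm\varphi)-s_0|\le4c_1(1+|s_0|)$. The lower bound for $X$ therefore persists with $c/2$ in place of $c$, where $\tilde A$ and $\tilde A^*$ are extended affinely in $\mu$. Thus $Z$ and $W$ are holomorphic on the polydisc, with columns bounded in $Y$ by $C$.

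On the polydisc of half the radii, their Taylor polynomials of degree less than $p$ in each variable have error at most $C2^{-p}$. The set $[-\pi,\pi]\times\mathcal D$ is covered by $C\log\frac1\tau$ such smaller polydiscs. Spanning the real and imaginary parts of all Taylor coefficients bounds the Kolmogorov widths:
$$d_n(\mathcal M)\le C2^{-p}\qquad\text{for }n\ge Cp^{P+1}\log\tfrac1\tau.$$

*Weak greedy property.* Let $\operatorname{dist}(\varphi,\mu)$ be the largest distance from $Y_N$ among the elements of $\mathcal M$ generated at $(\varphi,\mu)$. The operators in (8) have coercivity constant $\alpha$ and continuity constant at most $C/\tau$.

The error equations give $\|Z-Z_N\|+\|W-W_N\|\le C\eta_N(\varphi,\mu)$, with operator norms into $Y$. Céa's lemma gives $\|Z-Z_N\|\le C\tau^{-1}\operatorname{dist}(\varphi,\mu)$. The same bound holds for $W-W_N$, because replacing $Z$ by $Z_N$ changes the Galerkin solution by at most $\|Z-Z_N\|/\alpha$. Therefore
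$$c\operatorname{dist}(\varphi,\mu)\le\eta_N(\varphi,\mu)\le C\tau^{-2}\operatorname{dist}(\varphi,\mu).$$
Each element selected by Algorithm 1 thus has distance at least $\gamma\max_{f\in\mathcal M}\operatorname{dist}(f,Y_N)$ from $Y_N$, with $\gamma=c\tau^2$.

For a compact subset $\mathcal M$ of the unit ball of a Hilbert space, such a selection satisfies
$$\max_{f\in\mathcal M}\operatorname{dist}(f,Y_{2n})\le\sqrt2\,\gamma^{-1}\sqrt{d_n(\mathcal M)}$$
by [10, Corollary 3.3]. After rescaling we get $\max_\mu\eta_{2n}(\mu)\le C\tau^{-4}2^{-p/2}$, unless the algorithm has already stopped. Choosing $p=\lceil C\log\frac1{\tau\eta_{tol}}\rceil$ completes the proof. ∎

### A.3. Proof of Lemma 3.3

Write $\mathsf y_k=\|y^k\|^2$ and $C_2=\Gamma(1+\Gamma_1)$. By (D), applied from time $j$,
$$\mathsf y_i+\tau\sum_{k=j}^i\mathsf y_k\le C_2(\mathsf y_j+\xi)\qquad(j\le i\le n).$$
Let $p=\lceil2C_2^2/\tau\rceil$. For $j+p\le n$ we obtain
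$$\mathsf y_{j+p}\le C_2\Big(\min_{j\le k\le j+p}\mathsf y_k+\xi\Big)\le\tfrac12\mathsf y_j+(C_2+1)\xi.$$
Iterating and applying the first inequality once more gives
$$\mathsf y_n\le C_2\big(2^{-\lfloor n/p\rfloor}\mathsf y_0+(2C_2+3)\xi\big).$$
Since $p\tau\le2C_2^2+1$, the claim follows. ∎

### A.4. Proof of Theorem 4.1

Throughout, $\tau$ is sufficiently small, and constants depend only on $P$. Steps 1–3 show that a direction invisible to the feedback must have almost no effect on the gradient of the cost. Steps 4–5 show that a large subspace contains no such direction.

**Step 1: the quadratic program.** Put
$$\rho_j=\frac1{1+\tau a_j},\qquad \gamma(z)=\frac{1+\tau z}{z(2+\tau z)},\qquad\gamma_j=\gamma(a_j)\in\Big[\frac1{2a_j},\frac1{a_j}\Big].$$
Solving (3) mode by mode and summing geometric series gives, for $u\in\ell^2$,
$$J_\infty(y,u)=J_\infty(y,0)+\tau\Big(\sum_{k\ge1}g_k(y)u^k+\tfrac12u^\top(\lambda I+H)u\Big),$$
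where
$$g_k(y)=\sum_j\frac{\gamma_j}j\rho_j^ky_j,\qquad H_{ki}=\tau h_{|k-i|},\qquad h_k=\sum_j\frac{\gamma_j}{j^2}\rho_j^{k+1}.$$
The matrix $H$ is positive semidefinite. From $a_j\ge j^2$ and $a_1=1$ we get
$$|g_k(y)|\le2\rho_1^k\|y\|,\qquad\tfrac12\rho_1^{k+1}\le h_k\le2\rho_1^k,\qquad|h_{k+1}-h_k|\le2\tau,\qquad\sum_iH_{ki}\le3. \tag{A.2}$$

The minimizer $u=u(y)$ depends continuously on $y$. It is characterized by $u^k=\operatorname{proj}_{[0,1]}(-s_k/\lambda)$, where $s=g(y)+Hu$.

Let $\|y\|\le1$. Since $Hu\ge0$, the upper bound is inactive and $u^k\le2\rho_1^k/\lambda$. Hence $\tau\sum_ku^k\le2/\lambda$, and
$$0\le(Hu)_k\le4/\lambda,\qquad|(Hu)_{k+1}-(Hu)_k|\le4\tau/\lambda. \tag{A.3}$$
Strong convexity and the hypothesis on $\kappa$ give
$$\tfrac{\lambda\tau}2|\kappa(y;\mu)-u^1(y)|^2\le\epsilon. \tag{A.4}$$

**Step 2: states with a prescribed switching time.** Let $c_0=1/50$. For $\chi\in[1,\frac32]$ choose $y_\chi$ in the span of the first two modes such that
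$$g_k(y_\chi)=c_0(\rho_1^k-\chi\rho_2^k).$$
Then $\|y_\chi\|\le\frac12$. We use three elementary facts.

- If $(k+1)\tau\le\frac14$, then $g_{k+1}-g_k=c_0\tau(4\chi\rho_2^{k+1}-\rho_1^{k+1})\ge c_0\tau(4/e-1)$. By (A.3), $s_{k+1}-s_k\ge c_0\tau/4$.
- If $k\tau\ge\frac15$, then $(\rho_2/\rho_1)^k\le0.6$ for small $\tau$. Hence $s_k\ge g_k\ge c_0\rho_1^k/10$.
- Let $k\tau\le\frac1{10}$. For $\chi=1$ we have $s_k\ge g_k>0$. For $\chi=\frac32$, the bound $(\rho_2/\rho_1)^k\ge e^{-0.3}$ gives $s_k\le-c_0/11+4/\lambda<0$.

Let $1\le n\le n_0:=\lfloor1/(10\tau)\rfloor-1$. By continuity there is a $\chi$ with $s_n+s_{n+1}=0$. For the corresponding state $y^{(n)}$,
$$s_k\le-c_0\tau/8\quad(k\le n),\qquad s_k\ge c_0\tau\rho_1^k/8\quad(k>n). \tag{A.5}$$

**Step 3: directions invisible to the feedback.** Let $v\in\ker\mathcal L$ with $\|v\|=1$. Let $H_n$ be the leading $n\times n$ block of $H$, and put
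$$M_n=\lambda I+H_n,\qquad x^{(n)}=M_n^{-1}(g_1(v),\dots,g_n(v))^\top.$$
By (A.2), $\|M_n^{-1}\|_\infty\le1$ and $\|x^{(n)}\|_\infty\le2$.

For $t=c_0\tau/32$ consider
$$y'=y^{(n)}+tv,\qquad u'=u(y^{(n)})-t(x^{(n)},0,0,\dots),\qquad s'=g(y')+Hu'.$$
Then $\lambda u'^k+s_k'=0$ for $k\le n$, and $u'^k=0$ for $k>n$. By (A.2),
$$|s_k'-s_k|\le t\rho_1^k(2+4n\tau e^{n\tau})\le3t\rho_1^k.$$
The signs in (A.5) are thus preserved, and $u'^k<1$. Hence $u'=u(y')$.

Since $\kappa(y';\mu)=\kappa(y^{(n)};\mu)$ and $\|y'\|\le1$, inequality (A.4) gives
$$|x_1^{(n)}|\le C\sqrt\epsilon\,\tau^{-3/2}\qquad(1\le n\le n_0). \tag{A.6}$$

We recover the vectors $x^{(n)}$ from their first entries by a Levinson-type recursion. Only the last entry of $M_n(x^{(n)}-(x^{(n-1)},0))$ can be nonzero; call it $\iota_n$. With $x^{(0)}$ empty and $x_1^{(0)}=0$, we have
$$x_1^{(n)}-x_1^{(n-1)}=\iota_n(M_n^{-1})_{1n}.$$
For $2\le n\le n_0$, (A.2) gives $(H_n)_{1n}\ge\tau/3$ and $0\le(H_n^i)_{1n}\le2\tau\,3^{i-1}$. The Neumann series therefore yields
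$$|(M_n^{-1})_{1n}|\ge\frac\tau{\lambda^2}\Big(\frac13-\frac6{\lambda-3}\Big)\ge c\tau.$$
This bound is obvious for $n=1$. By (A.6), $|\iota_n|\le C\sqrt\epsilon\,\tau^{-5/2}$. Summing over $n$ gives $\|x^{(n_0)}\|_\infty\le C\sqrt\epsilon\,\tau^{-7/2}$. Multiplying by $M_{n_0}$, we conclude that
$$|g_k(v)|\le C\sqrt\epsilon\,\tau^{-7/2}\qquad\text{for all }k\le n_0,\ \mu\in\mathcal D. \tag{A.7}$$

**Step 4: choice of a subspace.** Let $\mathcal I$ be the set of even $r$ with $\tau^{-1/2}\le4^r\le1/(2\tau)$. Then $|\mathcal I|\ge c\log\frac1\tau$, and the modes of these blocks belong to $Y$.

Let $p$ be the largest power of two not exceeding $c_2\log\frac1\epsilon$, where $c_2\le\frac12$ is fixed below. For $r\in\mathcal I$ we have
$$p_r\ge\tfrac12\tau^{-1/(8P+8)}\ge p,\qquad 2^r/(2p)\ge p_r^P.$$
Consequently, for each $\xi\in\{0,\frac1p,\dots,1-\frac1p\}^P$ and each $i\in\{0,\dots,p-1\}$, we can choose an index
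$$j\in\Big[2^r\big(1+\tfrac ip\big),\,2^r\big(1+\tfrac{i+1/2}p\big)\Big)\quad\text{with }\xi_j=\xi.$$
These $p^{P+1}$ indices form a set $I_r$. Put $t_j=j^2/4^r\in[1,4)$. Two indices with the same $\xi$ and labels $i,i'$ satisfy $|t_j-t_{j'}|\ge|i-i'|/p$.

Suppose that $N<|\mathcal I|\,p^{P+1}$. Then there is a unit vector $v\in\ker\mathcal L$ supported on the modes in $\bigcup_rI_r$. On these modes $a_j\ge\tau^{-1/2}$. For $k>n_0$ this gives $|g_k(v)|\le2(1+\sqrt\tau)^{-k}\le\sqrt\epsilon$. Together with (A.7), and for $q_0\ge15$,
$$|g_k(v)|\le\epsilon^{1/4}\qquad\text{for all }k\ge1,\ \mu\in\mathcal D. \tag{A.8}$$

**Step 5: contradiction.** Consider the rational function
$$\Phi(z)=\sum_j\frac{\gamma_jv_j}{j(a_j+z)}.$$
For $1\le z\le1/\tau$ it equals $\tau\sum_{k\ge1}(1-\tau z)^{k-1}g_k(v)$. By (A.8), $|\Phi(z)|\le\epsilon^{1/4}$ there.

Fix $r\in\mathcal I$. The poles of $z\mapsto\Phi(4^rz)$ that come from $I_r$ lie in $[-5,-1]$. All other poles have modulus at most $5/16$ or at least $16$. The function is therefore holomorphic and bounded by $96$ on the fixed connected domain
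$$O=\{z:\ \tfrac13<|z|<15,\ \operatorname{dist}(z,[-5,-1])>\tfrac14\}.$$
It is bounded by $\epsilon^{1/4}$ on the segment $[1,2]\subset O$.

We apply the two-constants theorem [19, Section 4.3]. For each compact subset of $O\setminus[1,2]$ it provides an exponent $\vartheta'>0$ such that every holomorphic function bounded by $1$ on $O$ and by $b\le1$ on $[1,2]$ is bounded by $b^{\vartheta'}$ on that subset. Hence there is an absolute $\vartheta>0$ with
$$|\Phi(4^rz)|\le C\epsilon^\vartheta\qquad\text{on }\ \mathcal C=\{z:\operatorname{dist}(z,[-5,-1])=\tfrac12\}.$$

The function $1/\gamma(-z)$ is holomorphic and bounded by $2|z|$ for $\operatorname{Re}z<0$. The residue theorem gives, for all integers $i\ge0$ and all $\mu\in\mathcal D$,
$$\Big|\sum_{j\in I_r}\frac{v_j}j(t_j+\mu\cdot\xi_j)^i\Big|=\frac1{2\pi}\Big|\oint_{4^r\mathcal C}\Phi(z)\frac{(-z/4^r)^i}{\gamma(-z)}\,dz\Big|\le C\,6^i\tau^{-2}\epsilon^\vartheta.$$
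The sum on the left is a polynomial in $\mu$ of degree at most $i$. By Bernstein's growth inequality and Cauchy's estimates, its coefficients are at most $C^i$ times its maximum on the cube $\mathcal D$. Multinomial coefficients are at least one. Hence every monomial $\mathsf m$ in $P+1$ variables of total degree at most $(P+1)p$ satisfies
$$\Big|\sum_{j\in I_r}\frac{v_j}j\,\mathsf m(t_j,\xi_j)\Big|\le C^p\tau^{-2}\epsilon^\vartheta. \tag{A.9}$$

Consider $p$ nodes in $[0,4]$ such that nodes $i$ and $i'$ are at least $|i-i'|/p$ apart. The absolute values of the coefficients of the $i$-th Lagrange polynomial sum to at most
$$\frac{(5p)^{p-1}}{i!\,(p-1-i)!}\le(10e)^p.$$
Given $j_0\in I_r$, multiply the $P$ Lagrange polynomials that select $\xi_{j_0}$ from the grid by the one that selects $t_{j_0}$ among the indices with $\xi_j=\xi_{j_0}$. The product equals one at $(t_{j_0},\xi_{j_0})$ and vanishes at all other points $(t_j,\xi_j)$, $j\in I_r$. By (A.9),
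$$|v_{j_0}|\le j_0\,C^p\tau^{-2}\epsilon^\vartheta.$$

All indices involved are at most $\sqrt{2/\tau}$. Hence
$$1=\|v\|\le C_3^p\,\tau^{-3}\epsilon^\vartheta$$
for a constant $C_3>1$ depending only on $P$. Choose $c_2=\min\{\frac12,\vartheta/(3\log C_3)\}$ and $q_0=\max\{15,9/\vartheta\}$. The right side is then at most $\epsilon^{\vartheta/3}<1$, a contradiction. Therefore
$$N\ge|\mathcal I|\,p^{P+1}\ge c\log\tfrac1\tau\,\log^{P+1}\tfrac1\epsilon.\qquad∎$$

## References

1. A. Alla, S. Volkwein. Asymptotic stability of POD based model predictive control for a semilinear parabolic PDE. *Adv. Comput. Math.* 41 (2015).
2. B. Azmi, M. Kartmann, S. Volkwein. Stabilization of parabolic time-varying PDEs using certified reduced-order receding horizon control. arXiv:2508.16801.
3. B. Azmi, S. S. Rodrigues. Receding horizon control with sensor-induced positive semidefinite state penalization. arXiv:2611.11599.
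4. C. Beattie, S. Gugercin, V. Mehrmann. Model reduction for systems with inhomogeneous initial conditions. *Systems Control Lett.* 99 (2017).
5. R. Becker, R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numer.* 10 (2001).
6. F. Bělík, Y. Chen, A. Narayan. Greedy rational approximation for frequency-domain model reduction of parametric LTI systems. arXiv:2512.23814.
7. A. Boccia, L. Grüne, K. Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems Control Lett.* 72 (2014).
8. N. A. Bruinsma, M. Steinbuch. A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix. *Systems Control Lett.* 14 (1990).
9. A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24 (2015).
10. R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37 (2013).
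11. S. Dietze, M. A. Grepl. Reduced order model predictive control for parametrized parabolic partial differential equations. arXiv:2111.00597.
12. G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control* 50 (2005).
13. L. Grüne, A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control* 53 (2008).
14. B. Lincoln, A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control* 51 (2006).
15. M. Löhning, M. Reble, J. Hasenauer, S. Yu, F. Allgöwer. Model predictive control using reduced order models: guaranteed stability for constrained linear systems. *J. Process Control* 24 (2014).
16. J. Lorenzetti, A. McClellan, C. Farhat, M. Pavone. Linear reduced-order model predictive control. *IEEE Trans. Automat. Control* 67 (2022).
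17. R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521.
18. L. Pabon, J. Köhler, R. Kasichainula, M. Pavone. Full-order safety for nonlinear reduced-order MPC. arXiv:2610.19250.
19. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
20. R. Triggiani. On the stabilizability problem in Banach space. *J. Math. Anal. Appl.* 52 (1975).
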